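# A Complete Criterion for Identifying Subgroup Policy Effects from Relative Parallel Trends and Aggregate Comparisons

Claude

*Autonomous unpublished manuscript*

**Abstract.** When microdata exist only in the treated jurisdiction, subgroup effects must be assembled from aggregate comparisons and from assumptions that trends or effects do not vary with some characteristics given others. For any finite list of such assumptions and aggregate effects that includes the population-average effect, I assign each subgroup-average or standardized effect a depth $d$, computable in polynomial time. The effect is identified for every covariate distribution with overlap, with no limit on the number of categories, if and only if $d$ is finite. Depth also measures fragility. If each assumption can fail by $\varepsilon$ in root mean square and an overlap coefficient is at least $\kappa$, the worst-case error in subgroup-average effects has exact order $\varepsilon\kappa^{-d/2}$ for a fixed list. Every finite depth occurs. The same criterion decides implication among conditional independence statements that share one response variable, for strictly positive finite distributions.

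## 1. Introduction

An evaluation of a state reform often starts from mismatched sources. A survey in the reforming state records education, income, age, and sex, while other states report outcomes overall or in a few tables. The evaluator may believe that education does not predict untreated trends among people of the same age, that age does not modify the effect at a given income, or that a pretreatment gap in trends would have persisted. Which subgroup effects follow from these beliefs and tables, and how much does it matter if the beliefs are slightly wrong?

Existing results answer the first question one design at a time. Comparisons between exposed groups identify differences in effects under relative parallel trends (Shahn, 2023; Xu, Zhao, and Ding, 2026). Bonander (2026) adds a population-average effect from an aggregate comparative-case analysis. That paper shows that one conditional relative parallel-trends assumption identifies standardized effects but generally not subgroup-average effects. It recovers the latter from covariate-specific aggregate effects or earlier surveys. With microdata on a comparison group, Bearth, van 't Hoff, and Johansen (2026) study standardized subgroup effects, and Rodrigues and Hatfield (2026) study the choice of conditioning variables. Causal diagrams have an algorithm that finds every identified effect (Shpitser and Pearl, 2006). I know of no counterpart for lists of relative parallel-trends assumptions.

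This paper gives one. It accepts any finite list of conditional relative parallel-trends, trend-stability, and no-effect-modification assumptions, together with the population-average effect and any aggregate tables. The algorithm repeatedly finds cycles among the assumptions and intersects their conditioning sets. An effect is identified for every covariate distribution with overlap exactly when the algorithm reaches it. Otherwise there is a counterexample with finitely many categories and no empty cells. Cycles of any length can identify subgroup-average effects from a single aggregate number. Combining several tables, in contrast, never identifies an effect in this sense unless one of them already does.

The number of rounds that the algorithm needs answers the second question. Each round multiplies the worst-case error in subgroup-average effects by the order of $\kappa^{-1/2}$, where $\kappa$ measures overlap among the characteristics. I prove matching upper and lower bounds for every list. Two designs that both identify an effect can therefore differ in sensitivity by an arbitrarily high power of overlap.

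The results also bear on the logic of conditional independence. Implication among general conditional independence statements is undecidable (Li, 2023), and complete rules are known for special classes, such as marginal and saturated statements (Geiger, Paz, and Pearl, 1991; Geiger and Pearl, 1993). Studený (1992) used cyclic statements about one common variable to show that no finite set of rules is complete. I solve the implication problem for the class of statements that share a response variable, which contains his examples. The two deductions used here are known: his cycle argument and the intersection property (Dawid, 1980). What is new is that they suffice for this class, and that the rounds of intersection determine the exact order of sensitivity. Kenig and Suciu (2022) ask when an implication survives approximation, and Kenig (2023) shows that the intersection property does not do so uniformly over distributions.

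Section 2 states the criterion and its consequences. Section 3 treats sensitivity and inference, Section 4 works through examples, and Section 5 discusses the limits of the results.

## 2. Setup and identification

Let $W=(W_i)_{i\in V}$, with $V=\{1,\dots,p\}$, be predetermined characteristics observed in repeated cross-sections from the treated jurisdiction. Let $P$ be their distribution in its post-treatment population. Expectations and the norm $\|f\|=(Ef^2)^{1/2}$ refer to $P$. For $S\subseteq V$, write $f_S=E[f\mid W_S]$.

The conditional policy effect is $\tau=\mu_1^1-\mu_1^0\in L^2(P)$, where $\mu_1^a(w)$ is the post-treatment mean outcome at $W=w$ under policy state $a$. Everyone is exposed, so the microdata reveal $\mu_1^1$ but not $\mu_1^0$. For disjoint sets $Z\neq\emptyset$ and $X$, the target is

$$\tau^{Z\mid X}(z)=\int \tau_{Z\cup X}(z,x)\,dP_X(x).\tag{1}$$

This is the effect in subgroup $W_Z=z$, standardized to the population distribution of $W_X$. Taking $X=\emptyset$ gives the subgroup-average effect $\tau_Z$.

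### 2.1 A three-characteristic illustration

Let characteristics 1, 2, and 3 be education, age, and income, and suppose the population-average effect is known. Assume that untreated trends do not vary with education given age, that effects do not vary with age given income, and that untreated trends do not vary with income given education.

Let $b$ be the difference between two effect functions that fit the same data and satisfy these assumptions. The corresponding untreated trends differ by $-b$. Hence $b_{12}=b_2$, $b_{23}=b_3$, and $b_{13}=b_1$. Conditional expectation cannot increase the norm, so

$$\|b_1\|\le\|b_{12}\|=\|b_2\|\le\|b_{23}\|=\|b_3\|\le\|b_{13}\|=\|b_1\|.$$

Equality holds throughout, and the six functions coincide. If every education group contains every age, a function of education that is also a function of age is constant. The constant is zero because $Eb=0$. Subgroup-average effects are thus identified for each characteristic and each pair, without a second pretreatment survey or a disaggregated comparison.

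### 2.2 Assumptions as known contrasts

The last step of the illustration used overlap, which I impose in the following form.

**Assumption 1 (Overlap).** The distribution $P$ has the same null sets as the product of its $p$ marginals. It is absolutely continuous with respect to the distribution of $W$ in each survey used.

For categorical characteristics, the first condition says that no cell is empty.

**Assumption 2 (Population-average effect).** An aggregate comparison identifies $\bar\tau=E\tau$.

**Assumption 3 (Known contrasts).** For $e=1,\dots,N$, there are sets $T_e\subseteq S_e\subseteq V$ and identified functions $h_e$ such that

$$\tau_{S_e}-\tau_{T_e}=h_e.\tag{2}$$

I call each equation a *statement* and write it as $(S_e\setminus T_e\mid T_e)$. Four kinds of information take this form.

- *Conditional relative parallel trends.* Let $\Delta$ be the observed change in the mean outcome given $W_S$. The untreated change $\Delta-\tau_S$ depends only on $W_T$ exactly when (2) holds with $h=\Delta-\Delta_T$. Composition may change between surveys.
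- *Stable differential trends.* The same formula applies after an extrapolated pretreatment change is subtracted from $\Delta$.
- *No effect modification.* If $\tau_S$ depends only on $W_T$, then (2) holds with $h=0$.
- *Aggregate tables.* Comparisons within the categories of $W_C$ that identify $\tau_C$ give the statement $(C\mid\emptyset)$, with $h=\tau_C-\bar\tau$.

As in Bonander (2026), the comparison jurisdictions enter only through the effects they identify, and $\mu_1^0$ is otherwise unrestricted. The effect functions consistent with the data are then $\tau+b$, where $b\in L^2(P)$ is any *null function*:

$$Eb=0,\qquad b_{S_e}=b_{T_e}\quad(e=1,\dots,N).\tag{3}$$

I say that the list *identifies* $\tau^{Z\mid X}$ if, for every $P$ satisfying Assumption 1, adding a null function leaves (1) unchanged almost everywhere. The characteristics may be continuous or have any number of categories.

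### 2.3 The criterion

Set $T_e^0=T_e$. Round $k=0,1,\dots$ has two steps.

1. Draw an arrow $e\to e'$ whenever $T_e^k\subseteq S_{e'}$.
2. Group statements that can be reached from one another into *components*. Let $T_e^{k+1}$ be the intersection of the sets $T_{e'}^k$ over the component of $e$.

A *round-$k$ chain* from $A$ to $B$ is a path $e_1\to\dots\to e_n$ in round $k$, with $n\ge1$, such that $A\subseteq S_{e_1}$ and $T_{e_n}^k\subseteq B$. The *depth* $d(Z\mid X)$ is the first round containing a chain from $Z\cup X$ to $X$. It is infinite if there is no such round. Nothing changes after round $N$ (Lemma A.1), so depth can be computed in time polynomial in $N$ and $p$, without data.

**Proposition 2.1 (Complete identification criterion).** *Under Assumptions 1–3, the list identifies $\tau^{Z\mid X}$ if and only if $d(Z\mid X)<\infty$.*

*(a) If the depth is finite, $\tau^{Z\mid X}$ is obtained by replacing $\tau$ in (1) with the $L^2(P)$ limit of*

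$$t^{(0)}=\bar\tau,\qquad t^{(j+1)}=t^{(j)}+\frac1N\sum_{e=1}^N\left\{h_e-t^{(j)}_{S_e}+t^{(j)}_{T_e}\right\}.\tag{4}$$

*(b) If the depth is infinite, there is a finite distribution $P$ with no empty cells, and a null function with $|b|\le1$, such that adding $b$ changes $\tau^{Z\mid X}(z)$ for every $z$.*

*Proof.* See Appendix A.

Proposition 2.1 says that a researcher who has run the algorithm has overlooked no identification argument that is valid under overlap alone. The single formula (4) recovers every identified target. Because the null function in (b) is bounded and can be rescaled, the counterexample also applies to binary outcomes with counterfactual means strictly between zero and one.

### 2.4 What tables and assumptions contribute

Comparison jurisdictions often publish several marginal tables but no cross-tabulation. One might hope that enough trend assumptions would make these tables complement one another.

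**Proposition 2.2 (One table suffices).** *Under Assumptions 1–3, divide the list into tables and other statements. If the list identifies $\tau^{Z\mid X}$, then so do the other statements together with at most one table $(C\mid\emptyset)$. When $X=\emptyset$, the table can be chosen so that any two effect functions satisfying the other statements obey*

$$\|\tau_Z-\tau'_Z\|\le\|\tau_C-\tau'_C\|,$$

*with $C=\emptyset$ if no table is needed.*

*Proof.* See Appendix A.

Separate age and sex tables therefore never identify a target jointly unless one of them does so alone. When the other statements hold exactly, uncertainty about that table is not amplified, however poor the overlap.

An effect of infinite depth can still be identified at a particular $P$. For instance, standardized and subgroup-average effects coincide when $W_Z$ and $W_X$ are independent. For subgroup-average effects, such exceptions need not survive finer measurement. A *refinement* of a categorical distribution splits each category of each characteristic into finitely many subcategories, preserves the original cell probabilities, and leaves no cell empty. The statements then refer to the refined characteristics. Let $\mathcal D$ consist of $\emptyset$ and all sets $C$ with $d(C\mid\emptyset)<\infty$.

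**Proposition 2.3 (Sharp ambiguity at any histogram).** *Let $W$ have any finite distribution with no empty cells, and let $\omega$ be a function of $W$. Over all refinements and all their null functions with $|b|\le1$,*

$$\sup E[\omega b]=\min_{(u^C)}E\Big|\omega-\sum_{C\in\mathcal D}u^C(W_C)\Big|.\tag{5}$$

*This value is positive if $\omega$ is the indicator of a subgroup $W_Z=z$, $d(Z\mid\emptyset)=\infty$, and each characteristic in $Z$ has at least two categories.*

*Proof.* See Appendix A.

The right side of (5) is the ambiguity that would remain with a table for each $C\in\mathcal D$ and no other assumptions. In the worst case over refinements, the list is worth exactly the tables that the algorithm derives. With continuous characteristics, no finite histogram can therefore certify identification of a subgroup-average effect of infinite depth. This is similar in spirit to the untestability of completeness conditions (Canay, Santos, and Shaikh, 2013).

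### 2.5 Conditional independence

The criterion also applies when equality of conditional means is strengthened to conditional independence.

**Proposition 2.4 (Implication with a common response).** *The conditions $Y\perp W_{S_e\setminus T_e}\mid W_{T_e}$, $e=1,\dots,N$, imply $Y\perp W_Z\mid W_X$ for all strictly positive finite distributions of $(Y,W)$ if and only if $d(Z\mid X)<\infty$. They imply it for all finite distributions if and only if $d(Z\mid X)=0$.*

*Proof.* See Appendix A.

Both implication problems can thus be solved in polynomial time. Depth zero describes the conclusions that need no overlap. The next section shows what the positive depths mean.

## 3. Sensitivity and inference

### 3.1 Approximate assumptions

Parallel trends are seldom believed exactly (Rambachan and Roth, 2023). To measure how overlap affects the consequences, let $\kappa(P)$ be the largest $\kappa\in[0,1]$ such that

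$$\kappa\,\|f-f_S\|^2\le\sum_{i\notin S}\|f-f_{V\setminus\{i\}}\|^2\qquad\text{for all }S\subseteq V,\ f\in L^2(P).\tag{6}$$

The coefficient is small when a function can vary substantially in the population, yet hardly vary between people who differ in only one characteristic. It equals one for independent characteristics (Efron and Stein, 1981). If $P$ has a density between $a$ and $a'$ relative to a product distribution, comparison of least-squares residuals gives $\kappa(P)\ge a/a'$. Inequalities of this type are known as approximate tensorization (Caputo, Menz, and Tetali, 2015).

Suppose that each equation in (2) may fail by $\varepsilon$ in norm, and that the researcher reports an exact solution. The true effect function can differ from it by any mean-zero $b$ with $\|b_{S_e}-b_{T_e}\|\le\varepsilon$ for all $e$. Define

$$\mathcal A(\kappa)=\sup\Big\{\|b_{Z\cup X}-b_X\|:\ \kappa(P)\ge\kappa,\ Eb=0,\ \max_e\|b_{S_e}-b_{T_e}\|\le1\Big\},$$

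where $P$ ranges over distributions satisfying Assumption 1. For $X=\emptyset$, $\varepsilon\mathcal A(\kappa)$ is the worst-case root mean squared error in the subgroup-average effects. For general $X$, it is the worst-case error in the contrast $\tau_{Z\cup X}-\tau_X$. No other report does better, because $b$ and $-b$ are both possible.

**Proposition 3.1 (Depth is the sensitivity exponent).** *For any list and target with $d=d(Z\mid X)<\infty$, and every $\kappa\in(0,1]$,*

$$c\,\kappa^{-d/2}\ \le\ \mathcal A(\kappa)\ \le\ \sqrt N\,(4pN^3)^{d/2}\,\kappa^{-d/2},$$

*where $c>0$ depends only on $p$ and $d$. The lower bound holds already for finite distributions with no empty cells.*

*Proof.* See Appendix A.

The upper bound does not depend on the number of categories and covers continuous characteristics. The lower bound shows that depth is a property of the assumptions themselves, so a different derivation cannot reduce the exponent. If no lower bound on overlap is imposed, the worst-case error can be computed exactly.

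**Proposition 3.2 (Sensitivity without an overlap bound).** *Give statement $e$ a tolerance $\varepsilon_e>0$. Over all $P$ satisfying Assumption 1 and all mean-zero $b$ with $\|b_{S_e}-b_{T_e}\|\le\varepsilon_e$ for every $e$,*

$$\sup\|b_{Z\cup X}-b_X\|^2=\min\sum_{j=1}^n\varepsilon_{e_j}^2,$$

*where the minimum is over round-0 chains from $Z\cup X$ to $X$ and is infinite if there are none.*

*Proof.* See Appendix A.

At depth zero, violations add in squares along a shortest path. At positive depth, small violations give no guarantee without a quantitative overlap condition.

### 3.2 Estimation and inference

Suppose $P$ is categorical and known, with no empty cells, and the statements hold to within $\varepsilon$. Suppose also that, with probability at least $1-\alpha$, estimates satisfy $\|\hat h_e-h_e\|\le s$ for all $e$ and $|\hat{\bar\tau}-\bar\tau|\le s_A$. On that event, $\tau$ belongs to the convex set

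$$\big\{t:\ |Et-\hat{\bar\tau}|\le s_A,\ \ \|t_{S_e}-t_{T_e}-\hat h_e\|\le\varepsilon+s\ \text{ for all }e\big\}.$$

Minimizing and maximizing (1) over this set gives simultaneous confidence intervals. If $d=d(Z\mid\emptyset)<\infty$, Proposition 3.1 shows that, on the same event, every member of the set satisfies

$$\|t_Z-\tau_Z\|\le2s_A+2(\varepsilon+s)\sqrt N\,\{4pN^3/\kappa(P)\}^{d/2}.$$

I do not claim that this exponent is sharp for sampling error, since errors in contrasts estimated from one survey can cancel.

## 4. Illustrations

Table 1 applies the criterion to several designs, with $X$ nonempty. The first four rows correspond to results in Bonander (2026). The positive results there use weaker overlap conditions tailored to each design, and the negative result holds whenever $W_Z$ and $W_X$ are dependent. The fifth row is the case, also noted there, in which effects do not vary with $W_X$ given $W_Z$.

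**Table 1. Depth in selected designs**

| Design | Statements | Target | Depth |
|---|---|---|---|
| Parallel or stable subgroup trends | $(Z\mid\emptyset)$ | $\tau_Z$ | 0 |
| Conditional trends | $(Z\mid X)$ | $\tau^{Z\mid X}$ | 0 |
| Conditional trends | $(Z\mid X)$ | $\tau_Z$ | $\infty$ |
| Adding a table or stable covariate trends | $(Z\mid X),(X\mid\emptyset)$ | $\tau_Z$ | 0 |
| Adding no effect modification | $(Z\mid X),(X\mid Z)$ | $\tau_Z$ | 1 |
| Two marginal tables | $(1\mid2,3),(2\mid\emptyset),(3\mid\emptyset)$ | $\tau_1$ | $\infty$ |
| Cycle of length $p\ge2$ | $(1\mid2),(2\mid3),\dots,(p\mid1)$ | $\tau_1$ | 1 |

Every positive depth occurs. Take characteristics $a_1,\dots,a_D,c_1,\dots,c_D$ and the statements

$$e_0=(c_1,\dots,c_D\mid a_1,\dots,a_D),\qquad e_j=(a_j\mid a_{j+1},\dots,a_D,c_j),\quad j=1,\dots,D.$$

All statements point to $e_0$. Initially $c_j$ prevents $e_j$ from pointing to any statement other than itself and $e_0$. By induction, in round $k<D$ the conditioning set of $e_0$ is $\{a_{k+1},\dots,a_D\}$ and its component is $\{e_0,\dots,e_{k+1}\}$. An empty conditioning set first appears in round $D$. Every subgroup-average effect is therefore identified at depth $D$, with worst-case error of order $\varepsilon\kappa^{-D/2}$.

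## 5. Discussion

For lists of known contrasts, one number settles both whether a subgroup effect is identified under overlap and how sensitive subgroup-average effects are to violations. It can be computed before a survey is fielded. Researchers can use it to see whether another table or assumption would identify the effect they want, or would make an identified effect less fragile.

The criterion is complete for identification across covariate distributions. More may be identified at a given distribution or when the numbers of categories are small and fixed. The lower-bound constructions use many categories, and the constants in Proposition 3.1 are not sharp. Additivity restrictions, and assumptions imposed on only some categories of a characteristic, are outside Assumption 3. Additivity in particular can make marginal tables complementary, so Proposition 2.2 does not extend to it.

## Appendix A. Proofs

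*Conventions.* Characteristics are standard Borel, and the integral in (1) is assumed to exist for the effect functions considered. Write $A\preceq_kB$ if $A\subseteq B$ or there is a round-$k$ chain from $A$ to $B$. Write $A\sim_kB$ if also $B\preceq_kA$. Depth is the least $k$ with $Z\cup X\preceq_kX$. I repeatedly use

$$\|f_B-f_A\|^2=\|f_B\|^2-\|f_A\|^2\qquad(A\subseteq B).\tag{A.1}$$

**Lemma A.1.**

*(a) The relations $\preceq_k$ are transitive and increase with $k$. For $k\ge N$ they equal a fixed relation $\preceq$.*

*(b) The intersection of all members of a $\sim_k$ class is $\sim_{k+1}$-equivalent to those members. In particular, each class of $\preceq$ has a smallest member, its* core*, and is closed under intersection.*

*(c) Let $\sqsubseteq$ be a transitive relation that extends inclusion, satisfies $S_e\sqsubseteq T_e$ for all $e$, and has classes closed under intersection. Then $A\preceq B$ implies $A\sqsubseteq B$.*

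*Proof.* (a) Chains can be concatenated, which gives transitivity. The sets $T_e^k$ shrink, so arrows accumulate and components can only merge. If rounds $k$ and $k+1$ have the same components, then $T_e^{k+2}=T_e^{k+1}$ for all $e$, and nothing changes after round $k+1$. This happens for some $k\le N-1$.

(b) An arrow $e\to e'$ gives $T_e^k\preceq_kT_{e'}^k$. Conversely, that relation gives a path from $e$ to $e'$. Two statements therefore share a component exactly when their sets $T^k$ are equivalent.

The claim is trivial for a class with one member. In a larger class, each member $A$ has a chain to itself, so $T_e^k\subseteq A\subseteq S_{e'}$ for statements whose sets $T_e^k$ and $T_{e'}^k$ lie in the class. The intersection $K$ of the class thus equals the intersection of the sets $T^k$ over the corresponding component. Hence $K=T_{e'}^{k+1}$ and $A\preceq_{k+1}K\subseteq A$. For $k\ge N$, $K$ belongs to the class, as does any set between $K$ and a member.

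(c) Suppose $S_e\sqsubseteq T_e^k$ for all $e$. An arrow then gives $T_e^k\sqsubseteq T_{e'}^k$. The sets $T^k$ in a component are equivalent to one another, and hence to their intersection. Thus $S_e\sqsubseteq T_e^{k+1}$. Induction and transitivity finish the proof. ∎

**Lemma A.2.** *For $b\in L^2(P)$, let $\eta_k=\max_e\|b_{S_e}-b_{T_e^k}\|^2$.*

*(a) For any $P$, $A\preceq_kB$ implies $\|b_A\|^2\le\|b_B\|^2+N\eta_k$.*

*(b) For any $P$, $\kappa(P)\,\eta_{k+1}\le4pN^3\eta_k$.*

*(c) Under Assumption 1, $\eta_0=0$ implies $\eta_k=0$ for all $k$.*

*Proof.* (a) The case $A\subseteq B$ follows from (A.1). Otherwise choose a chain without repeated statements. By (A.1), the squared norm does not fall along an inclusion, and it falls by at most $\eta_k$ from $S_e$ to $T_e^k$.

(b) For an arrow $e\to e'$ within a component, we have $T_e^k\subseteq S_{e'}\preceq_kT_e^k$. Part (a) and (A.1) give $\|b_{S_{e'}}-b_{T_e^k}\|^2\le N\eta_k$. Any two statements $e,e'$ in a component are joined by a path of at most $N$ statements within it. The triangle inequality gives

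$$\|b_{S_e}-b_{T_{e'}^k}\|\le N\sqrt{\eta_k}+(N-1)\sqrt{N\eta_k}\le2N^{3/2}\sqrt{\eta_k}.\tag{A.2}$$

Put $f=b_{S_e}$ and $K=T_e^{k+1}$, so that $f_K=b_K$. Each $i\notin K$ is missing from some $T_{e'}^k$ in the component. Hence $\|f-f_{V\setminus\{i\}}\|^2\le\|f-b_{T_{e'}^k}\|^2\le4N^3\eta_k$. Now apply (6) with $S=K$.

(c) If $\eta_k=0$, then (A.2) shows that $f$ is almost surely a function of $W_{T_{e'}^k}$ for every $e'$ in the component. By Assumption 1, this also holds under the product of the marginals. Under that product, conditioning successively on these sets is the same as conditioning on their intersection $K$, and each step fixes the bounded function $\arctan f$. Thus $f$ is almost surely a function of $W_K$, under the product and under $P$. It follows that $\eta_{k+1}=0$. ∎

The counterexamples use additive secret sharing (Ito, Saito, and Nishizeki, 1989; Benaloh and Leichter, 1990). Define $\sigma$ on $\mathbb Z_4$ by $\sigma(0)=\sigma(1)=1$ and $\sigma(2)=\sigma(3)=-1$. To *share* a random sign $\chi_A$ within a nonempty set $A$, draw $(w_{i,A})_{i\in A}\in\mathbb Z_4^A$ uniformly subject to $\sigma(\sum_iw_{i,A})=\chi_A$. Then append $w_{i,A}$ to characteristic $i$. Draws for different sets are conditionally independent.

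**Lemma A.3.** *Suppose signs are shared within several sets. For predicting the signs and any variables drawn before the shares, observing the shares held by $S$ is equivalent to observing $\{\chi_A:A\subseteq S\}$. The same holds for any sharing law under which the full vector determines $\chi_A$ and the law of each proper subvector does not depend on $\chi_A$.*

*Proof.* Uniform sharing has both properties. The likelihood of the observed shares factors over $A$. For $A\not\subseteq S$, the factor does not depend on the earlier variables. For $A\subseteq S$, it is proportional to the indicator that $\chi_A$ equals its decoded value. Apply Bayes' rule. ∎

The class of $\emptyset$ under $\preceq$ is $\mathcal D$. Number the other classes $\mathcal C_1,\dots,\mathcal C_r$ in an increasing order compatible with $\preceq$. Their cores $K_1,\dots,K_r$ are nonempty.

**Lemma A.4.** *Suppose $r\ge1$. Let $W$ be finite with no empty cells, let $\rho\in(0,1)$, and let $g(W)$ satisfy $|g|\le1$ and $g_C=0$ for all $C\in\mathcal D$. There is a refinement with signs $\chi_j$ shared within $K_j$ such that $b=\chi_r$ is a null function, $E[b\mid W]=\rho^rg$, and*

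$$b_S=\rho^{r-j}\chi_j\quad(S\in\mathcal C_j),\qquad b_S=0\quad(S\in\mathcal D).\tag{A.3}$$

*Proof.* Let $W,\chi_1,\dots,\chi_r$ be a Markov chain with $E[\chi_1\mid W]=\rho g$ and $E[\chi_{j+1}\mid\chi_j]=\rho\chi_j$. Share $\chi_j$ within $K_j$. Every refined cell has positive probability, and $E[b\mid W]=\rho^rg$.

If $S\in\mathcal C_j$, then $K_j\subseteq S$, and $K_i\subseteq S$ implies $i\le j$. Lemma A.3 and the Markov property give the first formula in (A.3). If $S\in\mathcal D$, it contains no $K_j$, so $b_S=\rho^rE[g\mid W_S]=0$. Since $\emptyset\in\mathcal D$ and each pair $S_e,T_e$ lies in one class, $b$ satisfies (3). ∎

**Proof of Proposition 2.1.** Suppose the depth is finite and $b$ is null. Lemma A.2(a,c) and (A.1) give $b_{Z\cup X}=b_X$. By Assumption 1, this equality also holds under $P_Z\otimes P_X$. Adding $b$ therefore changes (1) by $Eb=0$.

Each map $\Pi_ef=f_{S_e}-f_{T_e}$ is an orthogonal projection onto a space of mean-zero functions. Let $\Pi$ be their average. The iteration (4) satisfies $\tau-t^{(j)}=(I-\Pi)^j(\tau-\bar\tau)$. Since $0\le\Pi\le I$, the spectral theorem shows that this converges to the projection of $\tau-\bar\tau$ on $\ker\Pi=\bigcap_e\ker\Pi_e$. The limit has mean zero and is thus null. This proves (a).

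Suppose the depth is infinite. Then $Z\cup X$ lies in some $\mathcal C_j$, and its core $K_j$ is not contained in $X$. Use Lemma A.4 with constant $W$ and $g=0$, so that each sign is marginally uniform. If $K_j\subseteq Z$, adding $b$ changes (1) by $\rho^{r-j}\chi_j$, which is never zero.

If $K_j$ meets both $Z$ and $X$, change the sharing law for this one sign. Let $u$ and $v$ be the sums of its shares over $K_j\cap Z$ and $K_j\cap X$. Let $Q$ have density

$$q=1+\tfrac12(-1)^v\sigma(u)\sigma(u+v)$$

relative to uniform shares. The average of $\sigma(u)\sigma(u+v)$ over $u$ is $1,0,-1,0$ for $v=0,1,2,3$. Hence $Q$ is a strictly positive distribution, under which $v$ has probabilities $3/8,1/4,1/8,1/4$. Moreover,

$$q\,\sigma(u+v)=\sigma(u+v)+\tfrac12(-1)^v\sigma(u)$$

sums to zero over any single share. Under $Q$, the sign $\sigma(u+v)$ is therefore uniform and independent of each proper subvector.

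Draw the shares from $Q$ conditional on $\sigma(u+v)=\chi_j$. Lemma A.3 and (A.3) still apply, and the marginal law of these shares is $Q$. Since $\sigma(u+2)=-\sigma(u)$, adding $b$ changes (1) by

$$\rho^{r-j}\sum_vQ(v)\,\sigma(u+v)=\tfrac14\rho^{r-j}\sigma(u)\neq0.$$

This proves (b). ∎

**Proof of Proposition 2.2.** Let $\preceq'$ be the final relation for the list without its tables. Let $\mathcal D'$ contain the sets $A$ with $A\preceq'C$, where $C$ is empty or indexes a table. Define $A\sqsubseteq B$ to mean that $A\in\mathcal D'$ or $A\preceq'B$.

Since $\mathcal D'$ is closed downward under $\preceq'$, this relation is transitive. Its classes are $\mathcal D'$ and the classes of $\preceq'$ outside $\mathcal D'$, all of which are closed under intersection. It extends inclusion and has $S_e\sqsubseteq T_e$ for every statement in the full list. By Lemma A.1(c), finite depth implies either $Z\cup X\preceq'X$ or $Z\cup X\preceq'C$ for one such $C$.

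In the first case no table is needed. In the second, Lemma A.2(a,c) gives $\|b_{Z\cup X}\|\le\|b_C\|$ for the difference $b$ of any two functions satisfying the other statements. Knowing $\tau_C$ then determines the target. If $X=\emptyset$, the first case is the second with $C=\emptyset$, which proves the inequality. ∎

**Proof of Proposition 2.3.** In any refinement, a null function has $b_C=0$ for $C\in\mathcal D$ by Lemma A.2. It is orthogonal to each $u^C(W_C)$, so the left side of (5) is at most the right side. If $r=0$, then $V\in\mathcal D$ and both sides are zero.

Otherwise, linear programming duality gives a function $g$ with $|g|\le1$ and $g_C=0$ for all $C\in\mathcal D$, such that $E[\omega g]$ equals the right side. Lemma A.4 gives $E[\omega b]=\rho^rE[\omega g]$. Let $\rho\uparrow1$.

For the last claim, $\mathcal D$ is closed under taking subsets, so no $C\in\mathcal D$ contains $Z$. For each $i\in Z$ in turn, take the difference between the value at $z_i$ and the value at another category. This mixed difference annihilates every $u^C$ but not the indicator of $W_Z=z$. Since no cell is empty, the minimum is positive. ∎

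**Proof of Proposition 2.4.** For both sufficiency claims, apply Lemma A.2 to $b=\Pr(Y=y\mid W)$ for each $y$. At depth zero only part (a) is needed, and it holds for any distribution.

If the depth is infinite, take $b$ from Lemma A.4 with constant $W$ and $g=0$. Let $Y\in\{-1,1\}$ have conditional mean $b/2$. The joint distribution is strictly positive and satisfies the premises. The sets $X$ and $Z\cup X$ lie in different classes, so (A.3) gives $|b_X|<|b_{Z\cup X}|$ and the conclusion fails.

If the depth is not zero, share a single uniform sign $Y$ within every $A$ such that $A\not\preceq_0X$. By Lemma A.3, $W_S$ is independent of $Y$ when $S\preceq_0X$, and determines $Y$ otherwise. Since $S_e\sim_0T_e$, each premise holds. The conclusion fails because $W_{Z\cup X}$ determines $Y$ while $W_X$ is independent of it. ∎

The two sensitivity lower bounds use a common family of distributions. List all subsets of $V$ as $\emptyset=A_0,A_1,\dots,A_M=V$, where $M=2^p-1$, with each set preceding its proper supersets. Call the pair $(A_{j-1},A_j)$ *link $j$*, and give it a weight $\lambda_j\in(0,1)$. Starting from $\chi_{A_0}=1$, let the sign change independently across link $j$ with odds $\lambda_j$. Call the link *broken* if the sign changes. Share each $\chi_{A_j}$, $j\ge1$, within $A_j$, and let $W_i$ consist of the shares held by $i$. Then

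$$P(w)\ \propto\prod_{j\text{ broken at }w}\lambda_j,\tag{A.4}$$

and no cell is empty.

Put $\rho_j=(1-\lambda_j)/(1+\lambda_j)$ and $R_j=\prod_{l>j}\rho_l^2$. By Lemma A.3 and the Markov property, $E[\chi_V\mid W_{A_j}]=R_j^{1/2}\chi_{A_j}$. The function $b^\ast=\chi_V-E\chi_V$ therefore satisfies

$$\|b^\ast_{A_j}-b^\ast_{A_i}\|^2=R_j-R_i\qquad(A_i\subseteq A_j).\tag{A.5}$$

**Proof of Proposition 3.1.** Lemma A.2(a,b) gives

$$\|b_{Z\cup X}-b_X\|^2\le N\eta_d\le N(4pN^3/\kappa)^d\eta_0,$$

which is the upper bound. Independent uniform signs $W_i$ and $b=\prod_{i\in Z\cup X}W_i$ show that $\mathcal A(\kappa)\ge1$. This settles the lower bound for $d=0$. Suppose $d\ge1$.

*Step 1: the distribution.* Let $\preceq_{-1}$ be inclusion, so that $\sim_{-1}$ is equality. For each $k=-1,\dots,d-1$, give the $\sim_k$ classes distinct ranks compatible with $\preceq_k$. Order the subsets lexicographically by these ranks, starting with $k=d-1$. The order respects inclusion. Because the classes are nested, each class occupies consecutive positions.

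Let the *level* $\ell_j$ of link $j$ be the least $k\le d-1$ with $A_{j-1}\sim_kA_j$, or $d$ if there is none. For $-1\le k\le d-1$, the $\sim_k$ classes are exactly the maximal runs of sets joined by links of level at most $k$. For $\theta\in(0,1]$, use (A.4) with

$$\lambda_j=\tfrac12\theta^{\,d-\ell_j}.$$

*Step 2: small violations and a large error.* We have $\rho_j\ge1/3$ and $1-\rho_j^2\le4\lambda_j$. All links between $T_e$ and $S_e$ have level zero. Since $X\not\sim_{d-1}Z\cup X$, some link between these two sets has level $d$, and there $\rho_j=1/3$. By (A.5),

$$\max_e\|b^\ast_{S_e}-b^\ast_{T_e}\|^2\le2M\theta^d,\qquad\|b^\ast_{Z\cup X}-b^\ast_X\|^2\ge9^{-M}.\tag{A.6}$$

It remains to show that $\kappa(P)$ is at least of order $\theta$, although some weights are of order $\theta^d$. I use a path argument of the kind in Holley and Stroock (1988).

*Step 3: paths that lose at most a factor $\theta$.* Fix $S\neq V$ and a value of $W_S$. Let $\Omega$ be the set of cells with that value. A *move* changes one characteristic outside $S$, possibly in several of its shares. I show that there is a cell $w^\circ\in\Omega$ that can be reached from any $w\in\Omega$ by moves through cells of probability at least $\theta P(w)$.

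Call $A$ *pinned* if $A\subseteq S$, in which case $\chi_A$ is constant on $\Omega$. The set $A_0$ is pinned and $A_M$ is not. Add a dummy link after $A_M$, with level $d$ and weight one. The pinned sets divide the links into consecutive segments. In each segment, choose a link of highest level as its *root*, taking the dummy link in the last segment.

Suppose that a nonroot link $j$ is broken, and put $\ell=\ell_j$. Let $j'$ be the next link toward its root with level at least $\ell$. The sets between $j$ and $j'$ are unpinned and form a $\sim_{\ell-1}$ class $\mathcal R$. If $\ell\ge1$, the links of level $\ell-1$ divide $\mathcal R$ into $\sim_{\ell-2}$ classes, which I call *blocks*. If $\ell=0$, then $\mathcal R$ is a single set and forms one block.

The intersection of the sets in a block belongs to $\mathcal R$. This is trivial for $\ell\le1$ and follows from Lemma A.1(b) for $\ell\ge2$. That intersection is therefore unpinned, so all sets in the block contain a common $i\notin S$. Adding 2 to $w_{i,A}$ for every $A$ in the block reverses all its signs in one move.

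Reverse the blocks one at a time, from $j$ toward $j'$. After each move, the broken links differ from those at the start of this sweep in only two places. Link $j$ is repaired, and one link $j''$ of level at least $\ell-1$ has changed state. By (A.4), the probability has been multiplied by at least $\lambda_{j''}/\lambda_j\ge\theta$. At the end of the sweep $j''=j'$, and the factor is at least one.

Each sweep reduces the total distance from broken links to their roots. Repeating it therefore leads to a cell with no broken nonroot link, without the probability ever falling below $\theta P(w)$. Every unpinned set is joined to a pinned set by nonroot links. All such final cells thus have the same signs and the same probability.

These final cells are connected by moves that preserve the signs. For a given $A$, the sum of the shares must stay in a pair $\{a,a+1\}$. At sum $a$, any share outside $S$ can be increased by one. At sum $a+1$, any such share can be decreased by one. Combining the two moves transfers a unit between any two shares outside $S$, and these transfers connect all configurations with the same sum. Any final cell can therefore serve as $w^\circ$.

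*Step 4: the overlap coefficient.* Let $\pi$ be $P$ conditional on $\Omega$, and put

$$\mathcal E(f)=\sum_{i\notin S}E_\pi\big(f-f_{V\setminus\{i\}}\big)^2.$$

If cells $y$ and $y'$ differ by one move, then

$$\mathcal E(f)\ge\tfrac12\min\{\pi(y),\pi(y')\}\,\{f(y)-f(y')\}^2.$$

Let $L$ be the total number of cells, which depends only on $p$. After loops are removed, each path in Step 3 has at most $L$ moves. Hence $\pi(w)\{f(w)-f(w^\circ)\}^2\le2L^2\mathcal E(f)/\theta$. Summing over $w$ gives $\operatorname{Var}_\pi(f)\le2L^3\mathcal E(f)/\theta$. Averaging over $W_S$ proves (6) with $\kappa=\theta/(2L^3)$. The case $S=V$ is trivial.

For $\kappa\le1/(2L^3)$, take $\theta=2L^3\kappa$ and rescale $b^\ast$. By (A.6),

$$\mathcal A(\kappa)^2\ge\frac{9^{-M}}{2M}\,(2L^3\kappa)^{-d}.$$

For larger $\kappa$, the same inequality follows from $\mathcal A(\kappa)\ge1$. ∎

**Proof of Proposition 3.2.** Summing (A.1) along a chain gives the upper bound.

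The lower bound realizes an arbitrary monotone pattern of explained variances, an idea that Cover and Van Campenhout (1977) used for classification errors. Fix a finite $H>0$ no larger than the stated minimum. Let $u(A)=0$ for $A\subseteq X$. Otherwise let $u(A)$ be the smaller of $H$ and the least cost $\sum_j\varepsilon_{e_j}^2$ of a round-0 chain from $A$ to $X$. Then $u$ is nondecreasing under inclusion, $u(S_e)\le u(T_e)+\varepsilon_e^2$, and $u(Z\cup X)=H$.

Order the subsets by $u$, breaking ties first by cardinality. For $\delta>0$, put $v_j=u(A_j)+(j+1)\delta$. Choose the weights in (A.4) so that $\rho_j^2=v_{j-1}/v_j$, which gives $R_j=v_j/v_M$. By (A.5), $b=\sqrt{v_M}\,b^\ast$ satisfies

$$\|b_{S_e}-b_{T_e}\|^2\le\varepsilon_e^2+M\delta,\qquad\|b_{Z\cup X}-b_X\|^2\ge H.$$

Multiplying $b$ by $\min_e\varepsilon_e/(\varepsilon_e^2+M\delta)^{1/2}$ restores the tolerances. Let $\delta\downarrow0$, and then let $H$ increase to the minimum. ∎

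## References

Bearth, N., van 't Hoff, N., and Johansen, T. S. D. (2026). Group-level treatment effect heterogeneity in difference-in-differences: A balanced approach. arXiv:2606.24785.

Benaloh, J. and Leichter, J. (1990). Generalized secret sharing and monotone functions. *Advances in Cryptology, CRYPTO '88*.

Bonander, C. (2026). Heterogeneous policy effects in comparative case studies with treated-unit microdata. arXiv:2609.28678.

Canay, I. A., Santos, A., and Shaikh, A. M. (2013). On the testability of identification in some nonparametric models with endogeneity. *Econometrica*, 81.

Caputo, P., Menz, G., and Tetali, P. (2015). Approximate tensorization of entropy at high temperature. *Annales de la Faculté des Sciences de Toulouse*, 24.

Cover, T. M. and Van Campenhout, J. M. (1977). On the possible orderings in the measurement selection problem. *IEEE Transactions on Systems, Man, and Cybernetics*, 7.

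Dawid, A. P. (1980). Conditional independence for statistical operations. *Annals of Statistics*, 8.

Efron, B. and Stein, C. (1981). The jackknife estimate of variance. *Annals of Statistics*, 9.

Geiger, D., Paz, A., and Pearl, J. (1991). Axioms and algorithms for inferences involving probabilistic independence. *Information and Computation*, 91.

Geiger, D. and Pearl, J. (1993). Logical and algorithmic properties of conditional independence and graphical models. *Annals of Statistics*, 21.

Holley, R. and Stroock, D. (1988). Simulated annealing via Sobolev inequalities. *Communications in Mathematical Physics*, 115.

Ito, M., Saito, A., and Nishizeki, T. (1989). Secret sharing scheme realizing general access structure. *Electronics and Communications in Japan, Part III*, 72.

Kenig, B. (2023). Approximate implication for probabilistic graphical models. arXiv preprint.

Kenig, B. and Suciu, D. (2022). Integrity constraints revisited: From exact to approximate implication. *Logical Methods in Computer Science*, 18.

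Li, C. T. (2023). Undecidability of network coding, conditional information inequalities, and conditional independence implication. *IEEE Transactions on Information Theory*, 69.

Rambachan, A. and Roth, J. (2023). A more credible approach to parallel trends. *Review of Economic Studies*, 90.

Rodrigues, D. and Hatfield, L. A. (2026). A formal approach to variable selection in difference-in-differences. arXiv:2605.01114.

Shahn, Z. (2023). Subgroup difference in differences to identify effect modification without a control group. arXiv preprint.

Shpitser, I. and Pearl, J. (2006). Identification of joint interventional distributions in recursive semi-Markovian causal models. *Proceedings of AAAI*.

Studený, M. (1992). Conditional independence relations have no finite complete characterization. *Transactions of the 11th Prague Conference on Information Theory, Statistical Decision Functions and Random Processes*.

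Xu, Y., Zhao, A., and Ding, P. (2026). Factorial difference-in-differences. First circulated as an arXiv preprint in 2024.
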